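\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ff}{\varphi}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\con}[1]{\overset{#1}{\frown}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the multidimensional fourth moment theorem on the free Wigner chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent{\bf Abstract}: Nourdin, Peccati and Speicher proved that, for vectors of self-adjoint multiple Wigner integrals with fixed orders and converging covariances, convergence to a semicircular family is decided by the fourth moments of the components. We derive this from the isometry and the product formula alone, without assuming the one-dimensional case. A single operator norm estimate shows that, under the fourth moment condition, each integral is asymptotically a creation operator plus its adjoint. When the limit covariance is invertible, this also gives convergence of the norms of all polynomials in the integrals.

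\medskip
\noindent{\bf Key words}: Creation Operators; Fourth Moment Theorem; Full Fock Space; Semicircular Family; Strong Convergence; Wigner Chaos.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 46L54, 60F05, 60H05.
\par}

\section{Introduction}

The multiple integrals of order $n$ with respect to a Brownian motion form its $n$th {\it Wiener chaos}. Within finitely many chaoses, Gaussian limits are detected by moments of order two and four. This was discovered by Nualart and Peccati for a single sequence, and by Peccati and Tudor for vectors.

\begin{theorem}[See \cite{NP,PT}]\label{t:classical}
Let $(G_k^{(1)},\dots,G_k^{(d)})$, $k\geq1$, be vectors of real multiple Wiener--It\^o integrals of fixed orders $n_1,\dots,n_d\geq1$, whose covariance matrices tend to a positive definite matrix $c$. They converge in law to the centered Gaussian vector with covariance $c$ if and only if $E[(G_k^{(i)})^4]\to3\,c(i,i)^2$ for every $i$.
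\end{theorem}

In free probability one integrates instead against a free Brownian motion, defined on a tracial $W^*$-probability space $(\mathscr A,\ff)$. This produces the {\it multiple Wigner integrals} $I(f)$ of Biane and Speicher \cite{BS}, and semicircular families take the place of Gaussian vectors (see Section \ref{s:def}). Theorem \ref{t:classical} was carried over to this setting by Kemp, Nourdin, Peccati and Speicher \cite{KNPS} for $d=1$, and by Nourdin, Peccati and Speicher \cite[Theorem 1.3]{NPS} for $d\geq2$. The purpose of this note is to give one short proof of both results.

\begin{theorem}[See \cite{KNPS,NPS}]\label{t:main}
Fix integers $d\geq1$ and $n_1,\dots,n_d\geq1$, and a semicircular family $(s_1,\dots,s_d)$ with positive semidefinite covariance $c$. For $k\geq1$ and $1\leq i\leq d$, let $F_k^{(i)}=I(f_k^{(i)})$, where $f_k^{(i)}\in L^2(\RR_+^{n_i})$ is mirror symmetric. Suppose that
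\begin{equation}\label{e:cov}
\lim_{k\to\infty}\ff[F_k^{(i)}F_k^{(j)}]=c(i,j),\qquad 1\leq i,j\leq d.
\end{equation}
Then, as $k\to\infty$, each of the conditions below implies the other two.
\begin{itemize}
\item[(1)] $(F_k^{(1)},\dots,F_k^{(d)})\to(s_1,\dots,s_d)$ in distribution.
\item[(2)] $F_k^{(i)}\to s_i$ in distribution, for every $i$.
\item[(3)] $\ff[(F_k^{(i)})^4]\to2\,c(i,i)^2$, for every $i$.
\end{itemize}
\end{theorem}

The idea is to let $F_k^{(i)}$ act on the full Fock space and to compare it with the operator $L_i:h\mapsto f_k^{(i)}\otimes h$. Under (3), we show that
\begin{equation}\label{e:idea}
F_k^{(i)}=L_i+L_i^*+o(1),\qquad L_i^*L_j=c(i,j)\,\Id+o(1),
\end{equation}
with errors that are small {\it in operator norm}. Without the errors, these are the relations in Voiculescu's model of a semicircular family. Since such errors stay small under multiplication, all moments converge at once.

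\begin{remark}[Earlier proofs]
The proof in \cite{NPS} expands each mixed moment over pairings of all the integration variables, splits each pairing into connected components, and shows that components involving three or more kernels are negligible. It draws on the moment formula, the structure of connected non-crossing pairings and the bound on pairing integrals from \cite{KNPS}, as well as on the case $d=1$. A quantitative proof was given by Diez \cite{Diez}, after the one-dimensional work of C\'ebron \cite{Cebron}; it uses free Malliavin calculus and Stein kernels. None of these tools is needed here.

Closest to our argument is Nourdin's proof for $d=1$ and real kernels \cite{Nourdin}. He iterates the product formula and shows, term by term, that only the empty and the full contractions survive. These correspond to our $L_i$ and $L_i^*$. We discard the other contractions before any product is expanded, so that no iterated contraction has to be followed through a moment. The same estimate disposes of the interaction between kernels of different orders.
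\end{remark}

\begin{remark}[Sources of the ingredients]
The fourth moment identity \eqref{e:kappa} comes from \cite{KNPS}. Splitting an element of degree $n$ into $n+1$ pieces, each controlled by the kernel viewed as a matrix, is the mechanism of Haagerup's inequality and its variants; see \cite{Haagerup}, \cite[Theorem 5.3.4]{BS} and \cite{Buchholz,Nou}. Inequality \eqref{e:Ap} is an operator form of the Cauchy--Schwarz step in \cite[Proposition 3.1]{NPS}, and reading contractions through singular values is familiar in the Gaussian case (see e.g.\ \cite[Appendix B]{Jones}). The Fock space model and the computation of its moments are classical \cite{VDN,NS}. Our contribution is to observe that these ingredients yield \eqref{e:idea}. Those needed for Theorem \ref{t:main} are all proved below.
\end{remark}

Because \eqref{e:idea} holds in norm, it also gives {\it strong convergence}. We have not seen the following by-product in the literature.

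\begin{theorem}\label{t:strong}
In the setting of Theorem \ref{t:main}, assume that $c$ is invertible and that {\rm(3)} holds. Then, for every polynomial $P$ in $d$ non-commuting variables,
\[
\lim_{k\to\infty}\|P(F_k^{(1)},\dots,F_k^{(d)})\|=\|P(s_1,\dots,s_d)\|.
\]
\end{theorem}

Section \ref{s:def} fixes the notation, and Section \ref{s:proofs} contains the proofs of Theorems \ref{t:main} and \ref{t:strong}.

\section{Definitions and notation}\label{s:def}

Throughout, $\mathscr A$ is a von Neumann algebra with a faithful normal tracial state $\ff$, and it carries a free Brownian motion. Background can be found in \cite{BS,NS}. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_2$ for $L^2$ norms of functions.

\subsection{Mirror symmetry, contractions and Wigner integrals}

Put $H_n=L^2(\RR_+^n;\CC)$ and $H_0=\CC$. The {\it full Fock space} is the Hilbert sum $\cF=\bigoplus_{n\geq0}H_n$, and its {\it vacuum vector} is $\Omega=1\in H_0$. For $t=(t_1,\dots,t_n)$, let $\check t=(t_n,\dots,t_1)$.

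\begin{definition}
A kernel $f\in H_n$ is {\it mirror symmetric} if $f(\check t)=\overline{f(t)}$ almost everywhere. For any $f\in H_n$, $g\in H_m$ and $0\leq p\leq\min(n,m)$, the {\it contraction} $f\con{p}g\in H_{n+m-2p}$ is
\[
(f\con{p}g)(t,u)=\int_{\RR_+^p}f(t,\check x)\,g(x,u)\,dx,\qquad t\in\RR_+^{n-p},\ u\in\RR_+^{m-p}.
\]
In particular, $f\con{0}g=f\otimes g$.
\end{definition}

The Wigner integral $I$ is a linear map from the algebraic sum of the spaces $H_n$ into $\mathscr A$. It sends $\Omega$ to $1$ and mirror symmetric kernels to self-adjoint elements. We use only its two basic properties \cite[Section 5.3]{BS}, the {\it isometry} and the {\it product formula}: for $f\in H_n$ and $g\in H_m$,
\begin{equation}\label{e:basic}
\ff[I(g)^*I(f)]=\la f,g\ra_{\cF},\qquad
I(f)I(g)=\sum_{p=0}^{\min(n,m)}I(f\con{p}g).
\end{equation}

\subsection{Contractions as operators}

Let $f\in H_n$ and $0\leq p\leq n$. Denote by $T_p(f):H_p\to H_{n-p}$ the integral operator with kernel $(t,x)\mapsto f(t,\check x)$. Splitting off the first $p$ variables identifies the subspace $\bigoplus_{m\geq p}H_m$ of $\cF$ with $H_p\otimes\cF$. Let $A_p(f)$ be the operator on $\cF$ that equals
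\[
T_p(f)\otimes\Id:H_p\otimes\cF\longrightarrow H_{n-p}\otimes\cF
\]
on this subspace and vanishes on its orthogonal complement. Thus, for $g\in H_m$, the vector $A_p(f)g$ is $f\con{p}g$ if $m\geq p$, and $0$ otherwise. The norm of an integral operator is at most the $L^2$ norm of its kernel, so
\begin{equation}\label{e:HS}
\|A_p(f)\|=\|T_p(f)\|\leq\|f\|_2.
\end{equation}
We set
\[
L(f)=A_0(f),\qquad X(f)=A_0(f)+A_1(f)+\dots+A_n(f).
\]
The {\it creation operator} $L(f)$ maps $h$ to $f\otimes h$. By \eqref{e:basic}, $I(f)I(g)=I(X(f)g)$ and $\ff[I(g)]=\la g,\Omega\ra$. Hence, for kernels $f_1,\dots,f_r$ of any orders,
\begin{equation}\label{e:moments}
\ff[I(f_1)\cdots I(f_r)]=\la X(f_1)\cdots X(f_r)\Omega,\Omega\ra.
\end{equation}

\subsection{Semicircular families}

Let $NC_2(r)$ be the set of partitions of $\{1,\dots,r\}$ into pairs such that no two pairs $\{a,b\}$, $\{a',b'\}$ satisfy $a<a'<b<b'$.

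\begin{definition}
Let $c$ be a real symmetric positive semidefinite $d\times d$ matrix. Self-adjoint elements $s_1,\dots,s_d$ of $\mathscr A$ form a {\it semicircular family with covariance $c$} if their mixed moments are
\begin{equation}\label{e:semi}
\ff[s_{i_1}\cdots s_{i_r}]=\sum_{\pi\in NC_2(r)}\ \prod_{\{a,b\}\in\pi}c(i_a,i_b).
\end{equation}
As in \cite{NPS}, {\it convergence in distribution} means convergence of all mixed moments.
\end{definition}

\section{Proof of the main results}\label{s:proofs}

Both theorems rest on the next statement, which bounds the two errors in \eqref{e:idea} by the fourth free cumulant.

\begin{proposition}\label{p:key}
Let $n\geq1$, let $f\in H_n$ be mirror symmetric, and put $\kappa=\ff[I(f)^4]-2\,\ff[I(f)^2]^2$. Then $\kappa\geq0$, the operator $X(f)$ is self-adjoint, and:
\begin{itemize}
\item[(a)] $\|X(f)-L(f)-L(f)^*\|\leq(n-1)\,\kappa^{1/4}$;
\item[(b)] for $1\leq m\leq n$ and $g\in H_m$,
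\[
\big\|L(f)^*L(g)-\ff[I(f)I(g)]\,\Id\big\|\leq\kappa^{1/4}\|g\|_2.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Expanding $I(f)^2$ by the product formula and applying the isometry gives $\ff[I(f)^4]=\sum_{p=0}^n\|f\con{p}f\|_2^2$. The terms $p=0$ and $p=n$ both equal $\|f\|_2^4=\ff[I(f)^2]^2$, so
\begin{equation}\label{e:kappa}
\kappa=\sum_{p=1}^{n-1}\|f\con{p}f\|_2^2.
\end{equation}

Mirror symmetry reads $\overline{f(t,\check x)}=f(x,\check t)$, that is, $T_p(f)^*=T_{n-p}(f)$. Hence $A_p(f)^*=A_{n-p}(f)$; in particular $X(f)^*=X(f)$ and $L(f)^*=A_n(f)$. Moreover, $T_p(f)^*T_p(f)$ is the integral operator with kernel
\[
(y,x)\longmapsto\int_{\RR_+^{n-p}}f(y,\check t)f(t,\check x)\,dt=(f\con{n-p}f)(y,\check x).
\]
Bounding its norm by the $L^2$ norm of this kernel, we obtain, for $0<p<n$,
\begin{equation}\label{e:Ap}
\|A_p(f)\|^2=\|T_p(f)^*T_p(f)\|\leq\|f\con{n-p}f\|_2\leq\kappa^{1/2}.
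\end{equation}
Since $X(f)-L(f)-L(f)^*=\sum_{0<p<n}A_p(f)$, this proves (a).

For (b), let $h\in H_l$. If $l\geq n-m$, integrating first over the variables of $g$ gives
\[
f\con{n}(g\otimes h)=(f\con{m}g)\con{n-m}h,
\]
while $A_n(f)(g\otimes h)=0$ if $l<n-m$. In other words,
\[
L(f)^*L(g)=A_{n-m}(f\con{m}g).
\]
If $m=n$, this is multiplication by the scalar $f\con{n}g=\ff[I(f)I(g)]$. If $m<n$, then $\ff[I(f)I(g)]=0$, and \eqref{e:HS} and \eqref{e:Ap} give
\[
\|L(f)^*L(g)\|\leq\|f\con{m}g\|_2=\|A_m(f)g\|_2\leq\kappa^{1/4}\|g\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The implications $(1)\Rightarrow(2)\Rightarrow(3)$ are immediate, since $\ff[s_i^4]=2\,c(i,i)^2$. Assume (3). Leaving $k$ implicit, put $X_i=X(f_k^{(i)})$ and $L_i=L(f_k^{(i)})$. By \eqref{e:cov} and \eqref{e:HS}, these operators are bounded uniformly in $k$. By \eqref{e:cov} and (3), the number $\kappa$ attached to $f_k^{(i)}$ tends to $0$. Proposition \ref{p:key} therefore gives, in operator norm,
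\begin{equation}\label{e:relations}
X_i=L_i+L_i^*+o(1),\qquad L_i^*L_j=c(i,j)\,\Id+o(1).
\end{equation}
(The second relation comes from (b) when $n_i\geq n_j$, and follows by taking adjoints otherwise.) By \eqref{e:moments},
\[
\ff[F_k^{(i_1)}\cdots F_k^{(i_r)}]=\big\la(L_{i_1}+L_{i_1}^*)\cdots(L_{i_r}+L_{i_r}^*)\Omega,\Omega\big\ra+o(1).
\]

Expand the product into $2^r$ words, and read each $L^*$ as an opening bracket and each $L$ as a closing bracket. As long as a word contains two adjacent letters $L_i^*L_j$, replace them by the scalar $c(i,j)$, at a cost of $o(1)$. The word $W$ left at the end has the form $L\cdots L\,L^*\cdots L^*$. Since $L_i^*\Omega=0$ for all $i$, we have $\la W\Omega,\Omega\ra=0$ unless $W$ is empty.

So only the balanced strings of brackets contribute in the limit. Each contributes $\prod c(i_a,i_b)$, the product being over the positions $\{a,b\}$ of its matching brackets. Matching brackets is a bijection from balanced strings of length $r$ onto $NC_2(r)$; its inverse opens a bracket at the smaller element of each pair and closes it at the larger one. The limit is thus the right-hand side of \eqref{e:semi}, which proves (1).
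\end{proof}

\begin{remark}
By \eqref{e:HS} and \eqref{e:moments}, the laws of the $F_k^{(i)}$ are supported in a common compact interval, so (2) may equally be read as weak convergence. Also, nothing is lost by excluding $n_i=0$. If $c$ is positive definite, as in \cite{NPS}, a constant component has fourth moment tending to $c(i,i)^2\neq2\,c(i,i)^2$, and then (1), (2) and (3) all fail.
\end{remark}

It remains to prove Theorem \ref{t:strong}. For this we quote two standard facts on the creation operators $\ell(e):\xi\mapsto e\otimes\xi$ on the full Fock space over $\CC^d$. Let $e_1,\dots,e_d$ be the canonical basis of $\CC^d$.
\begin{itemize}
\item[(i)] If $v_1,\dots,v_d$ belong to a unital $C^*$-algebra and $v_i^*v_j=\delta_{ij}1$, then $\ell(e_i)\mapsto v_i$ extends to a unital $*$-homomorphism on the $C^*$-algebra generated by the $\ell(e_i)$. This is the universal property of the Cuntz--Toeplitz algebra; see \cite{Cuntz} or \cite[Theorem 3.4]{Pimsner}.
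\item[(ii)] If $u_1,\dots,u_d\in\RR^d$, the vacuum state is faithful on the unital $C^*$-algebra generated by the operators $\ell(u_i)+\ell(u_i)^*$, and their moments in this state are given by \eqref{e:semi} with $c(i,j)=\la u_i,u_j\ra$; see \cite[Section 2.6]{VDN} and \cite[Lectures 7 and 8]{NS}.
\end{itemize}
We make the relations \eqref{e:relations} exact by passing to a quotient algebra. A similar device is used for matrix models in \cite[Section 4.3]{Shl}.

\begin{proof}[Proof of Theorem \ref{t:strong}]
Write $F_k$, $X$ and $s$ for the $d$-tuples $(F_k^{(i)})_i$, $(X_i)_i$ and $(s_i)_i$. For a faithful state $\psi$ on a $C^*$-algebra, one has
\begin{equation}\label{e:norm}
\|Y\|=\sup_{q\geq1}\psi[(Y^*Y)^q]^{1/(2q)}
\end{equation}
(see \cite[Lecture 3]{NS}). Take $\psi=\ff$. Together with (1), this gives $\liminf_k\|P(F_k)\|\geq\|P(s)\|$. Together with \eqref{e:moments}, it gives $\|P(F_k)\|\leq\|P(X)\|$.

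Now consider the $C^*$-algebra of bounded sequences of operators on $\cF$, modulo the sequences tending to $0$ in norm. The norm of a class is the upper limit of the norms of its terms. Let $\lambda_i$ be the class of $(L(f_k^{(i)}))_k$. By \eqref{e:relations}, $\lambda_i^*\lambda_j=c(i,j)1$, and the class of $(X(f_k^{(i)}))_k$ is $\lambda_i+\lambda_i^*$. The elements $v_i=\sum_j(c^{-1/2})(i,j)\,\lambda_j$ satisfy $v_i^*v_j=\delta_{ij}1$, and the homomorphism provided by (i) sends $\ell_i:=\ell(c^{1/2}e_i)$ to $\lambda_i$. Since $*$-homomorphisms do not increase norms,
\[
\limsup_k\|P(X)\|=\|P(\lambda+\lambda^*)\|\leq\|P(\ell+\ell^*)\|=\|P(s)\|,
\]
where the last equality follows from (ii) and \eqref{e:norm}.
\end{proof}

\end{document}
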